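\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\oW}{\overline{W}}
\title{A Short Proof of the $\varepsilon$-Nash Property for a Linear-Quadratic Mean-Field Game with Partial Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the linear-quadratic large-population game of Li, Li and Wu, in which $N$ agents interact through the average of their controls and observe their own states in noise. The coefficients are bounded, the state weights are nonnegative, the control weight and the observation noise are uniformly nondegenerate, and a solution of the consistency condition system is given. We give a short proof of their theorem that the resulting decentralized strategies form an $\varepsilon$-Nash equilibrium. By Pythagoras' theorem, the cost of a deviating agent is the limiting optimal cost plus a square. Without the deviation, this square equals $c/(N-1)$ for an explicit constant $c$. No approximation estimate is needed, and the rate improves from $O(1/\sqrt N)$ to $O(1/N)$. The deviating agent may even know the past noises of the others, and for such deviations an example attains the bound.
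\end{abstract}

\textbf{Key words:} Linear-quadratic mean-field game; Partial observation; Control average; Orthogonal decomposition; $\varepsilon$-Nash equilibrium.

\section{Introduction}

Mean-field game (MFG) theory, initiated by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, designs strategies for a large population from the control problem of a single agent. The design is justified by an $\varepsilon$-Nash theorem, which says that in the finite population nobody gains much by deviating. For the linear-quadratic (LQ) case see \cite{HCM,BSYY}, and for LQ games with partial observation see \cite{FC,BFH,CNW}.

Li, Li and Wu \cite{LLW} treat a partially observed LQ game with coupling through the control average. Their main result \cite[Theorem 3.1]{LLW} is an $\varepsilon$-Nash theorem with $\varepsilon=O(1/\sqrt N)$. To prove it, they derive a forward-backward stochastic differential equation (FBSDE) for the limiting problem, filter both of its components and decouple them. They then compare the finite game with the limit twice, once with and once without a deviation. This double comparison is the usual method \cite{BSYY}. It also appears, together with an a priori bound on the deviation, in the more recent papers \cite{CNW,FMP}.

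Partial observation adds a known difficulty: the control affects the filtration to which it must be adapted. See \cite{GL} for its history. A common remedy is to admit only controls that are also adapted to the uncontrolled observation \cite{Ben,WWX,CNW}. The limiting problem in \cite{LLW} is solved in that class, but the $\varepsilon$-Nash theorem there is stated without this restriction on the deviations. We prove it without the restriction.

Under assumptions (A1)--(A2) below, and for any solution of the consistency condition (CC) system, the \emph{contributions} are the following.
\begin{itemize}
\item The theorem is reduced to one identity, \eqref{pyth} below. The term coupling the deviation with the population's fluctuation is left inside a square and never estimated. The proof uses no FBSDE theory, filtering equation, density argument, comparison estimate or a priori bound on the deviation.
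\item The identity gives $\varepsilon=c/(N-1)$ for every $N\geq2$, even against an agent who knows the past noises of all the others.
\item The strategies of \cite{LLW} are driven by the observations of the limiting system. As a separate complement, we show that the rate $O(1/N)$ persists when the same controller is driven by the observations of the finite system.
\end{itemize}

Several ingredients are borrowed. The model and the strategies are those of \cite{LLW}, and the state decomposition is that of \cite{Ben,WWX}. Expanding a quadratic cost about a candidate and treating the linear term by It\^o's formula is classical, and is used for MFGs in \cite{WZ,CNW}. Lemma 2.1 is a form of the separation theorem. Its proof, included in full, follows the change-of-measure method of Kallianpur and Striebel \cite{KSt} and of Davis and Varaiya \cite{DV}. For a fully observed LQ game, Huang and Yang \cite{HY} obtained the rate $O(1/N)$ by rescaling large Riccati systems. Exact equilibria within a decentralized class, as in Remark 3.1, were constructed for a different model by Wang, Zhang, Fu and Liang \cite{WZFL}.

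Section 2 sets up the game, the strategies and the CC system. Section 3 proves the theorem and then the complement. Section 4 computes an example, and Section 5 concludes. The proof of the main theorem consists of Lemma 2.1, Proposition 2.1, Lemma 3.1 and the two paragraphs after Theorem 3.1.

\section{LQ MFG with Partial Observation}

\subsection{Preliminaries and Problem Formulation}

Fix $T>0$ and $N\geq2$. Let $W_j,\oW_j$, $1\leq j\leq N$, be independent $n$-dimensional standard Brownian motions on a complete probability space $(\Omega,\cF,\mathbb P)$. They generate the filtration $\mathbb F$, and those with $j\neq i$ generate $\cF^{-i}$. A process $Z$ generates $\cF^Z$. All filtrations are augmented by the null sets. We write $L^2_{\cG}$ for the $\cG$-progressive processes with $|f|_2^2:=\E\int_0^T|f|^2dt<\infty$, and we usually omit the time argument.

Every control is an $\mathbb R^k$-valued element of $L^2_{\mathbb F}$. With $u^{(N,-i)}=\frac1{N-1}\sum_{j\neq i}u_j$, agent $i$ has the $\mathbb R^n$-valued state and observation
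\begin{align}
dX_i&=(AX_i+Bu_i+\tB u^{(N,-i)})\,dt+\sigma\,dW_i, & X_i(0)&=x,\label{state}\\
dV_i&=(FX_i+G)\,dt+H\,d\oW_i, & V_i(0)&=0,\label{obs}
\end{align}
and the cost
\begin{equation}\label{cost}
\begin{aligned}
\cJ_i(u_i,\bu_{-i})=\frac12\E\Big\{&\int_0^T\big[\langle QX_i,X_i\rangle+\langle R(u_i-Ku^{(N,-i)}),u_i-Ku^{(N,-i)}\rangle\big]dt\\
&+\langle MX_i(T),X_i(T)\rangle\Big\}.
\end{aligned}
\end{equation}
The admissible set $\cU_i$ consists of the controls $u_i$ that are $\cF^{V_i}$-progressive, where $V_i$ is the observation that $u_i$ produces. We assume the following.

(A1) $A,B,\tB,\sigma,F,G,H$ are bounded measurable deterministic functions of compatible sizes, and $H$ has a bounded inverse.

(A2) $Q,R$ are bounded measurable deterministic functions with symmetric values, and $K,M$ are symmetric matrices. Moreover $Q\geq0$, $M\geq0$, $R>0$ has a bounded inverse, and $I-K$ is invertible.

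These are the assumptions of \cite{LLW}. We have made explicit the bounds on $H^{-1}$ and $R^{-1}$, which are used tacitly in the filtering and Riccati equations there.

\subsection{The Limiting Problem with Partial Observation}

For a process $f$, let $\Phi f$ be the pathwise solution of $\dot z=Az+f$, $z(0)=0$. Define the uncontrolled state and observation by
\[
d\tilde X_i=A\tilde X_i\,dt+\sigma\,dW_i,\quad \tilde X_i(0)=x,\qquad
d\tilde V_i=F\tilde X_i\,dt+H\,d\oW_i,\quad \tilde V_i(0)=0.
\]
The solution of \eqref{state}--\eqref{obs} is then
\begin{equation}\label{split}
X_i=\tilde X_i+\Phi(Bu_i+\tB u^{(N,-i)}),\qquad
V_i=\tilde V_i+\int_0^\cdot\big[F\Phi(Bu_i+\tB u^{(N,-i)})+G\big]ds.
\end{equation}
The \emph{limiting system} is obtained by replacing $u^{(N,-i)}$ with a deterministic $m\in L^2(0,T;\mathbb R^k)$.

\textbf{Step 1: The decentralized strategy}

Put $S=BR^{-1}B^\top$. Under (A1)--(A2), the Riccati equation
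\begin{equation}\label{ric}
\dot P+PA+A^\top P-PSP+Q=0,\qquad P(T)=M,
\end{equation}
has a unique symmetric solution on $[0,T]$ \cite[Chapter 6]{YZ}. Let $\psi$ solve
\begin{equation}\label{psi}
\dot\psi+(A^\top-PS)\psi+P(BK+\tB)m=0,\qquad\psi(T)=0.
\end{equation}
Take a progressive version of $\pi_i(t)=\E[\tilde X_i(t)\mid\cF^{\tilde V_i}_t]$, and let $e_i=\tilde X_i-\pi_i$ be the estimation error. Define
\begin{equation}\label{ustar}
u_i^*=-R^{-1}B^\top(P\widehat X_i^*+\psi)+Km,\qquad
\widehat X_i^*=\pi_i+\Phi(Bu_i^*+\tB m).
\end{equation}
This is a linear ordinary differential equation for $\widehat X_i^*-\pi_i$, so it determines $u_i^*\in L^2_{\cF^{\tilde V_i}}$. The limiting state under $u_i^*$ is $X_i^*=\widehat X_i^*+e_i$, and we call its observation $V_i^*$. The triples $(X_i^*,\widehat X_i^*,u_i^*)$ are the same functional of $(W_i,\oW_i)$, so they are independent and identically distributed, with a law that does not depend on $N$.

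\textbf{Remark 2.1.} This is the strategy of \cite[Theorem 2.2]{LLW}. Indeed, the Kalman--Bucy theorem for the uncontrolled pair \cite[Theorem 10.3]{LS} states that $d\pi_i=A\pi_i\,dt+LH\,d\widehat W_i$. Here $\widehat W_i=\int_0^\cdot H^{-1}(d\tilde V_i-F\pi_i\,ds)$ is a Brownian motion, $L=\Pi F^\top(HH^\top)^{-1}$, and
\[
\dot\Pi=A\Pi+\Pi A^\top+\sigma\sigma^\top-\Pi F^\top(HH^\top)^{-1}F\Pi,\qquad\Pi(0)=0.
\]
Since $H\,d\widehat W_i=dV_i^*-(F\widehat X_i^*+G)dt$, we obtain the filter of \cite{LLW}:
\begin{equation}\label{filter}
d\widehat X_i^*=(A\widehat X_i^*+Bu_i^*+\tB m)\,dt+L\big[dV_i^*-(F\widehat X_i^*+G)\,dt\big],\qquad\widehat X_i^*(0)=x.
\end{equation}
After substituting for $u_i^*$, this is a linear equation driven by $V_i^*$. Hence $u_i^*$ is $\cF^{V_i^*}$-progressive. Thus $u_i^*\in\cU_i$ under the convention, adopted in \cite[Section 2.2]{LLW}, that $\cF^{V_i}$ refers to the limiting system. The Nash inequality will be proved without \eqref{filter}.

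\textbf{Step 2: The estimation error under feedback}

The next lemma says that neither feedback nor the other agents' noises help to predict $e_i$.

\textbf{Lemma 2.1.} Let (A1) hold, and let $b$ be $\mathbb F$-progressive with $\int_0^T|b|^2ds<\infty$ a.s. Put
\[
V=\tilde V_i+\int_0^\cdot Hb\,ds,\qquad\cG_t=\cF_t^V\vee\cF_t^{-i}.
\]
If $b$ is $\cG$-progressive, then $\cF_t^{\tilde V_i}\subseteq\cG_t$ and $\E[e_i(t)\mid\cG_t]=0$ for every $t$.

\textbf{Proof.} The inclusion follows from $\tilde V_i=V-\int_0^\cdot Hb\,ds$. By the tower property, it remains to show that $\E[\tilde X_i(t)\mid\cG_t]$ is $\cF^{\tilde V_i}_t$-measurable. Fix $t$, and put $h=H^{-1}F\tilde X_i$, $\nu=\int_0^\cdot H^{-1}d\tilde V_i=\oW_i+\int_0^\cdot h\,ds$, and
\[
\Lambda=\exp\Big(\int_0^th^\top d\nu-\frac12\int_0^t|h|^2ds\Big),\qquad
\Gamma=\exp\Big(\int_0^tb^\top d\nu+\frac12\int_0^t|b|^2ds\Big).
\]
Then $(\Lambda\Gamma)^{-1}=\exp\big(-\int_0^t(h+b)^\top d\oW_i-\frac12\int_0^t|h+b|^2ds\big)$.

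Suppose first that $\int_0^T|b|^2ds$ is bounded by a constant. The process $h$ is Gaussian with bounded mean and covariance. By Jensen's inequality, $\E\exp(\frac12\int_J|h+b|^2ds)<\infty$ for all sufficiently short intervals $J$. Under this piecewise Novikov condition, Girsanov's theorem applies \cite[Corollary 3.5.14 and Theorem 3.5.1]{KS}. It shows that $d\mathbb Q=(\Lambda\Gamma)^{-1}d\mathbb P$ is a probability under which
\[
W_i,\qquad \int_0^\cdot H^{-1}dV=\oW_i+\int_0^\cdot(h+b)\,ds,\qquad (W_j,\oW_j)_{j\neq i}
\]
are independent Brownian motions on $[0,t]$. So under $\mathbb Q$ the path $W_i|_{[0,t]}$ has the Wiener law $\mu$ and is independent of $\cG_t$.

We may write $\tilde X_i(t)=f(W_i)$ and $\Lambda=\lambda(W_i,\tilde V_i)$ with Borel functions $f,\lambda$ of the paths on $[0,t]$, chosen without reference to $b$. The factor $\Gamma$ is $\cG_t$-measurable, so it cancels in Bayes' formula:
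\begin{equation}\label{bayes}
\E[\tilde X_i(t)\mid\cG_t]
=\frac{\E^{\mathbb Q}[\tilde X_i(t)\Lambda\Gamma\mid\cG_t]}{\E^{\mathbb Q}[\Lambda\Gamma\mid\cG_t]}
=\frac{\int f(\omega)\lambda(\omega,\tilde V_i)\,\mu(d\omega)}{\int\lambda(\omega,\tilde V_i)\,\mu(d\omega)}.
\end{equation}
The last expression is $\cF_t^{\tilde V_i}$-measurable and is the same for every $b$.

For general $b$, let $\tau=\inf\{s:\int_0^s|b|^2dr\geq\ell\}$, and build $V^\ell,\cG^\ell$ from $b^\ell=b\mathbf 1_{[0,\tau)}$. Up to a $ds\otimes d\mathbb P$-null set, $b$ is a nonanticipative functional of $V$ and the other agents' noises. Since $V^\ell=V$ up to time $\tau$, evaluating this functional at $V^\ell$ gives the same $\tau$ and the same $b^\ell$. Hence $b^\ell$ is $\cG^\ell$-progressive, and \eqref{bayes} holds for $\cG_t^\ell$. The event $\{\tau>t\}$ belongs to both $\cG_t$ and $\cG_t^\ell$, and the two $\sigma$-fields have the same trace on it. So the two ends of \eqref{bayes} agree on this event. Let $\ell\to\infty$. \hfill$\square$

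\subsection{CC System}

The CC system for $(X,\psi,m)$ consists of \eqref{psi} and
\begin{equation}\label{CC}
\dot X=AX+(B+\tB)m,\quad X(0)=x,\qquad m=-R^{-1}B^\top(PX+\psi)+Km.
\end{equation}
Eliminating $m$ gives the system of \cite[Proposition 2.2]{LLW}. From now on, as in \cite{LLW}, the strategy \eqref{ustar} is built from a solution of this system.

\textbf{Proposition 2.1.} Let (A1)--(A2) hold and let $(X,\psi,m)$ solve the CC system. Then $\E u_i^*=m$.

\textbf{Proof.} By \eqref{ustar} and \eqref{CC}, $u_i^*-m=-R^{-1}B^\top P(\widehat X_i^*-X)$. The function $y=\E\widehat X_i^*-X=\E X_i^*-X$ satisfies $y(0)=0$ and $\dot y=Ay+B(\E u_i^*-m)=(A-SP)y$. Hence $y=0$. \hfill$\square$

\textbf{Remark 2.2.} Solvability of the CC system is what makes the strategy exist, and (A1)--(A2) do not imply it. Put $\Sigma=(B+\tB)(I-K)^{-1}R^{-1}B^\top$. In the variable $Y=PX+\psi$ the system reads
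\[
\dot X=AX-\Sigma Y,\qquad\dot Y=-A^\top Y-QX,\qquad X(0)=x,\qquad Y(T)=MX(T).
\]
For the scalar data $A=Q=K=0$, $B=R=M=T=x=1$, $\tB=-2$, it has no solution.

It has exactly one solution whenever $\langle\Sigma(t)y,y\rangle\geq0$ for all $t$ and $y$. This is implied by the monotonicity hypothesis of \cite[Proposition 2.2]{LLW}, on setting the first vector there to zero. The argument is the standard one (compare \cite{PW}). For $x=0$, integrating $\frac d{dt}\langle X,Y\rangle$ gives
\[
\langle MX(T),X(T)\rangle+\int_0^T\big[\langle QX,X\rangle+\langle\Sigma Y,Y\rangle\big]dt=0.
\]
Thus $QX=0$ and $MX(T)=0$, so $Y=0$. For every $x$, the affine map $Y(0)\mapsto Y(T)-MX(T)$ of $\mathbb R^n$ is therefore injective, hence bijective.

\section{$\varepsilon$-Nash Equilibrium Analysis}

\textbf{Definition 3.1.} The profile $\bu^*=(u_1^*,\dots,u_N^*)$ is an $\varepsilon$-Nash equilibrium if, for every $i$ and every $u_i\in\cU_i$,
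\begin{equation}\label{nash}
\cJ_i(u_i^*,\bu_{-i}^*)\leq\cJ_i(u_i,\bu_{-i}^*)+\varepsilon.
\end{equation}

We allow more deviations than this. With the other agents using $\bu^*_{-i}$, let $\cU_i^+$ be the set of controls $u_i$ that are progressive for $\cF^{V_i}\vee\cF^{-i}$. By \eqref{split}, the observations of the finite and the limiting systems differ by an $\cF^{-i}$-adapted process. Hence $\cU_i\subseteq\cU_i^+$, whichever of the two is used to define $\cU_i$.

The cost is a squared seminorm. For a pair $(y,v)$ of square-integrable processes with $y(T)$ square-integrable, put
\[
\|(y,v)\|^2=\frac12\E\Big\{\int_0^T\big[\langle Qy,y\rangle+\langle Rv,v\rangle\big]dt+\langle My(T),y(T)\rangle\Big\},
\]
and let $[\cdot,\cdot]$ be the associated symmetric bilinear form. Define
\[
a_i=(X_i^*,\,u_i^*-Km),\qquad\cD w=(\Phi(Bw),\,w),\qquad\cP\xi=(\Phi(\tB\xi),\,-K\xi).
\]
Here $\|a_i\|^2$ is the cost of $u_i^*$ in the limiting system. The linear maps $\cD$ and $\cP$ give the effects of a deviation and of a fluctuation in the population. By \eqref{cost} and \eqref{split}, every profile satisfies
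\begin{equation}\label{three}
\cJ_i(u_i,\bu_{-i})=\big\|a_i+\cD(u_i-u_i^*)+\cP(u^{(N,-i)}-m)\big\|^2.
\end{equation}

\textbf{Lemma 3.1.} Let (A1)--(A2) hold, and let $\cG$ be a filtration satisfying the hypotheses of Lemma 2.1. Then $[a_i,\cD w]=0$ for all $w\in L^2_{\cG}$.

\textbf{Proof.} Put $Y_i=PX_i^*+\psi$ and $z=\Phi(Bw)$. Since $\widehat X_i^*=X_i^*-e_i$, formula \eqref{ustar} says that
\[
R(u_i^*-Km)+B^\top Y_i=B^\top Pe_i.
\]
The drift of $X_i^*$ is therefore $AX_i^*-SY_i+SPe_i+(BK+\tB)m$, and \eqref{ric}--\eqref{psi} give
\[
dY_i=(-A^\top Y_i-QX_i^*+PSPe_i)\,dt+P\sigma\,dW_i,\qquad Y_i(T)=MX_i^*(T).
\]
Apply the product rule to $\langle Y_i,z\rangle$. The stochastic integral has mean zero because $z\in L^2_{\mathbb F}$, so
\[
\E\langle MX_i^*(T),z(T)\rangle=\E\int_0^T\big[\langle PSPe_i-QX_i^*,z\rangle+\langle B^\top Y_i,w\rangle\big]dt.
\]
Adding the running terms of the bilinear form yields
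\[
2[a_i,\cD w]=\E\int_0^T\langle e_i,\,PSPz+PBw\rangle\,dt.
\]
This is zero by Lemma 2.1, since $z(t)$ and $w(t)$ are $\cG_t$-measurable. \hfill$\square$

\textbf{Theorem 3.1.} Let (A1)--(A2) hold and let $(X,\psi,m)$ solve the CC system. For every $N\geq2$, the profile $\bu^*$ given by \eqref{ustar} is an $\varepsilon$-Nash equilibrium with
\[
\varepsilon=\frac c{N-1},\qquad c=\|\cP(u_1^*-m)\|^2,
\]
where $c$ is finite and does not depend on $N$. Moreover, \eqref{nash} holds for all $u_i\in\cU_i^+$.

\textbf{Proof.} Put $\eta_j=u_j^*-m$ and $\xi=\frac1{N-1}\sum_{j\neq i}\eta_j$. The square-integrable pairs $\cP\eta_j$, $j\neq i$, are independent of each other and of $a_i$, and their common law does not depend on $N$. They have mean zero by Proposition 2.1. Hence
\[
[a_i,\cP\xi]=0,\qquad\|\cP\xi\|^2=\frac c{N-1}.
\]

Let $u_i\in\cU_i^+$ and $\cG=\cF^{V_i}\vee\cF^{-i}$. By \eqref{split}, Lemma 2.1 applies with the $\cG$-progressive process $b=H^{-1}[F\Phi(Bu_i+\tB(m+\xi))+G]$. In particular $\cF^{\tilde V_i}\subseteq\cG$, so $w=u_i-u_i^*$ belongs to $L^2_{\cG}$, and $[a_i,\cD w]=0$ by Lemma 3.1. Pythagoras' theorem turns \eqref{three} into
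\begin{equation}\label{pyth}
\cJ_i(u_i,\bu_{-i}^*)=\|a_i\|^2+\|\cD w+\cP\xi\|^2.
\end{equation}
The right-hand side is at least $\|a_i\|^2$. The same identity with $w=0$ gives $\cJ_i(u_i^*,\bu^*_{-i})=\|a_i\|^2+c/(N-1)$. \hfill$\square$

\textbf{Remark 3.1.} The change of measure in Lemma 2.1 is needed only to reach the unrestricted deviations. If $u_i$ is progressive for $\cF^{\tilde V_i}\vee\cF^{-i}$, one can take $b=0$, and then the lemma is immediate from independence. If $u_i\in L^2_{\cF^{\tilde V_i}}$, which covers the decentralized class $\cU_i^d$ of \cite{LLW}, then $\cD w$ is also independent of $\cP\xi$. In that case \eqref{pyth} gives
\[
\cJ_i(u_i,\bu_{-i}^*)-\cJ_i(u_i^*,\bu_{-i}^*)=\|\cD w\|^2\geq0,
\]
so $\bu^*$ is an exact Nash equilibrium within that class.

This completes the proof of the theorem of \cite{LLW}. We add a complement on implementation. When $\tB\neq0$, the signal $V_j^*$ in \eqref{filter} generally differs from the observation $V_j$ of the finite system. Say that agent $j$ uses the \emph{output feedback} if it runs \eqref{filter} and the first formula of \eqref{ustar} with $V_j$ in place of $V_j^*$. If all agents do so, the closed loop is a linear stochastic differential equation. Its solution gives controls $u_j^\circ\in L^2_{\cF^{V_j}}$.

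\textbf{Proposition 3.1.} Under the assumptions of Theorem 3.1, there is a constant $C$, independent of $N$, with the following property. Suppose that all agents $j\neq i$ use the output feedback, and that $u_i$ is a control which is progressive for the resulting $\cF^{V_i}$. Then the cost of agent $i$ is at least $\cJ_i(u_i^\circ,\bu_{-i}^\circ)-C/N$.

\textbf{Proof.} Below, $C$ denotes constants independent of $N$ and $u_i$. If agent $j$ uses the output feedback, the differences $\delta,\hat\delta$ of its state and filter from $X_j^*,\widehat X_j^*$ start at zero and solve
\[
\dot\delta=A\delta-SP\hat\delta+\tB(u^{(N,-j)}-m),\qquad
\dot{\hat\delta}=(A-SP)\hat\delta+LF(\delta-\hat\delta).
\]
Hence $u_j-u_j^*=\cT(u^{(N,-j)}-m)$, where $\cT$ is a Volterra integral operator with a bounded deterministic kernel independent of $N$. Put $w=u_i-u_i^*$ and $\zeta=u^{(N,-i)}-m$. Averaging over $j\neq i$ gives
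\begin{equation}\label{volt}
\zeta=\xi+\frac{N-2}{N-1}\cT\zeta+\frac1{N-1}\cT(\eta_i+w).
\end{equation}
By its Neumann series, $\cR=(I-\frac{N-2}{N-1}\cT)^{-1}$ is causal and is bounded on $L^2(0,T)$ uniformly in $N$. So
\[
\zeta=\cR\xi+\rho,\qquad\rho=\frac1{N-1}\cR\cT(u_i-m),
\]
and $\zeta$ is progressive for $\cF^{V_i}\vee\cF^{-i}$. Lemmas 2.1 and 3.1 apply as before. Since $\cR\xi$ is centered and independent of $a_i$, the pair $q=a_i+\cD w+\cP\cR\xi$ satisfies
\[
\|q\|^2=\|a_i\|^2+\|\cD w+\cP\cR\xi\|^2.
\]
By \eqref{three}, the cost of agent $i$ is $\cJ_i=\|q+\cP\rho\|^2$. Also $|w|_2\leq C\|\cD w\|\leq C(1+\|q\|)$, so $\|\cP\rho\|\leq C(1+\|q\|)/N$. Therefore
\[
\big|\cJ_i-\|q\|^2\big|\leq C(1+\|q\|^2)/N.
\]
It follows that $\cJ_i\geq(1-C/N)\|a_i\|^2-C/N$; for $N<C$ this holds because $\cJ_i\geq0$.

If agent $i$ also uses the output feedback, then $w=\cT\zeta$. Gronwall's inequality in \eqref{volt} gives $|\zeta|_2^2\leq C(|\xi|_2^2+N^{-2})\leq C/N$. Then $\|q\|^2\leq\|a_i\|^2+C/N$, and so $\cJ_i(u_i^\circ,\bu_{-i}^\circ)\leq\|a_i\|^2+C/N$. The two bounds prove the claim. \hfill$\square$

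\section{An Illustrative Example}

Take $n=k=1$, $A=G=0$, $B=Q=R=M=\sigma=F=H=1$ and $\tB=-K$, with $K\neq0,1$. Both the state and the effort cost of an agent then depend on its relative effort $u_i-Ku^{(N,-i)}$. The equations of Section 2 give
\[
P=1,\qquad\psi=0,\qquad X(t)=xe^{-t},\qquad m(t)=-\frac{xe^{-t}}{1-K},\qquad\Pi(t)=\tanh t.
\]
By \eqref{filter}, $\eta_j(t)=-\int_0^te^{-(t-s)}\tanh s\,d\widehat W_j(s)$. Since $\cP\eta_j=-K(\int_0^\cdot\eta_j\,ds,\ \eta_j)$, It\^o's isometry yields
\[
c=\frac{K^2}2\int_0^T\tanh^2s\,\Big\{\int_0^{T-s}\big[(1-e^{-r})^2+e^{-2r}\big]dr+(1-e^{-(T-s)})^2\Big\}ds.
\]
The expression in braces equals $T-s$, so
\[
c=\frac{K^2}2\Big(\frac{T^2}2-\log\cosh T\Big)>0.
\]
Now let agent $i$ play $u_i=u_i^*+K\xi$ against $\bu^*_{-i}$. Then $X_i=X_i^*$ and $V_i=V_i^*$, so $u_i\in\cU_i^+$ by Remark 2.1. Moreover $\cD w+\cP\xi=0$, so by \eqref{pyth} the agent gains exactly $c/(N-1)$. The bound of Theorem 3.1 is thus attained in $\cU_i^+$ for every $N$. We do not claim that it is sharp in the smaller class $\cU_i$.

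\section{Conclusions}

Under (A1)--(A2), and for any solution of the CC system, the $\varepsilon$-Nash theorem of \cite{LLW} follows from two orthogonality relations. The limiting optimal pair is orthogonal to the effect of a deviation because the estimation error cannot be predicted. It is orthogonal to the effect of the population's fluctuation by independence. What an agent can gain is then at most the variance of a sample mean, which is $c/(N-1)$.

\end{document}
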